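# A Polynomial-Time Approximation Scheme for Projection Pursuit on Log-Concave Data, with Application to Blind Separation of Noisy Dependent Non-Negative Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Non-negative Blind Source Separation (N-BSS) when the sources are dependent and the observations are noisy. Our approach rests on a general theorem about projection pursuit. It applies to every isotropic log-concave law in $\mathbb R^n$, and more generally to isotropic laws with a bounded Poincaré constant. For fixed accuracy and fixed projection dimension, we compute in polynomial time a list of projections that reproduces every projection of the law, up to an independent Gaussian term. Any efficiently computable index that is Lipschitz for the Wasserstein distance can therefore be maximized globally, to fixed accuracy, in polynomial time. The list also approximates every non-negative source whose mean is a bounded multiple of its standard deviation.

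We deduce complete separation of determined mixtures under two assumptions: the unit-mean sources have a log-concave density on the orthant with bounded log-Hessian and bounded covariance, and the noise is Gaussian with known covariance. At noise level $\nu$, accuracy $\varepsilon$ costs $(n/\varepsilon)^{C}e^{C\nu/\varepsilon^2}$ samples and operations, where $C$ depends only on the two bounds. The exponents are very large, and the results concern complexity rather than practice.

## I. INTRODUCTION

In Non-negative Blind Source Separation one observes independent samples of

$$x=As+b, \tag{1}$$

where $s\in\mathbb R^n_+$ holds the hidden sources, $A$ is the unknown mixing matrix and $b$ is noise. Ouedraogo, Souloumiac, Jaïdane and Jutten [1] set out to solve (1) without independence, local dominance (pure samples) or full additivity of the sources. Their method shrinks a simplicial cone around the data. It performs well on correlated images, but it can lock, its convergence is not proved, and noise pushes the data out of the true cone. We ask whether their goal can be reached with a guarantee, in noise, at a cost polynomial in $n$.

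Existing guarantees come from statistical or from geometrical methods.

Statistical methods use the form of the source law. Non-negative ICA [2] assumes independence. Polynomial-time algorithms exist for uniform laws on parallelepipeds [3] and simplices [4], and for Gaussian laws truncated by one halfspace or two orthogonal ones [5].

Geometrical methods allow dependence. They run in polynomial time under local dominance [6], but nearly pure samples can be very rare. For independent unit exponential sources, a given source exceeds the sum of the others with probability $2^{1-n}$. Minimum-volume criteria need no pure samples [7] and tolerate small noise [8], but these theorems describe the global optimum of a non-convex problem.

Projection pursuit [9], [10] offers a model-free alternative: search for directions in which the data look interesting. Its difficulty is the global search. For general data, even the largest fourth moment is hard to approximate under the exponential time hypothesis [11]. For log-concave data, most projections are nearly Gaussian [12], so a random direction carries little signal. Non-Gaussian component analysis [13] assumes a subspace with an independent Gaussian complement. The closest work we know is by Diakonikolas, Kane and Ma [14]. They find directions where the moments of a log-concave law differ from those of a law derived from it, by confining them to a low-dimensional subspace. In (1) the interesting directions span the whole space.

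This paper proves two results.

1. **Projection pursuit has a polynomial-time approximation scheme on isotropic log-concave data** (Theorem 1 and Corollary 1). The projection dimension and the accuracy are fixed, and the index is Wasserstein-Lipschitz. No structure beyond a bounded Poincaré constant is assumed.
2. **Dependent non-negative sources can be separated in noise at polynomial cost** (Theorem 2). The source density is an unknown smooth log-concave function on the orthant with bounded covariance (Definition 3), and the noise is Gaussian with known covariance. For fixed accuracy, the noise power may exceed the source power by any polynomial factor.

Several ingredients are borrowed. Iterated Poincaré inequalities were used to bound moment tensors in [15], [16]. Cumulant bounds like the first one in Lemma 1 are central to the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [17]. Gaussian contraction of tensors is a standard rounding device [19]. Lemma 2 uses Talagrand's proof of the dual Sudakov inequality [20]. Mean-norm estimates [21] give non-algorithmic covering bounds related to Corollary 2. The final stage uses a hinge penalty, as in SISAL [22], and a deconvolution kernel [23].

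The main new step combines two facts. The unit ball has a net of polynomial size for a computable seminorm built from the cumulants. Minimizing the Euclidean norm near a point of that net then removes the Gaussian part of a projection.

Section II treats projection pursuit. Section III gives conditions on the sources, and Section IV describes the separation algorithm. Section V concludes. Longer proofs are in the appendices.

## II. GEOMETRICAL FOUNDATIONS OF PROJECTION PURSUIT

### A. Definitions and known results

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. We set $t_-=\max(-t,0)$, and $d_W$ is the 1-Wasserstein distance between laws. The letter $g$ denotes a standard Gaussian variable or vector, independent of everything else. A *$d$-frame* is an $n\times d$ matrix with orthonormal columns. Throughout, $n\ge2$, and running time counts real arithmetic operations.

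*Definition 1: Poincaré constant.* A random vector $z$ has Poincaré constant at most $P$ if $\operatorname{Var}f(z)\le P\,\mathbb E|\nabla f(z)|^2$ for all locally Lipschitz $f$. It is *isotropic* if it has mean zero and identity covariance, in which case $P\ge1$.

*Definition 2: Cumulants.* Let $\Lambda(t)=\log\mathbb Ee^{\langle t,z\rang}$. The $k$-th cumulant tensor is $\kappa_k=\nabla^k\Lambda(0)$. Its *$j$-th unfolding* is the same array read as an $n^j\times n^{k-j}$ matrix.

We use the following published results.

- **(F1) KLS theorem.** Every isotropic log-concave vector has Poincaré constant at most a universal constant. This is due to Bizeul, Klartag and Lehec [17] and to Song and Zhang; see also [18].
- **(F2)** If $z$ has Poincaré constant at most $P$, and $f$ is 1-Lipschitz with $\mathbb Ef(z)=0$, then $\mathbb Ee^{|f(z)|/\sqrt P}\le6$ [24]. For $P\ge1$, the pair $(z,g)$ also has constant at most $P$.
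- **(F3)** Let $T_i$ be $m_1\times m_2$ matrices with $\|\sum T_iT_i^T\|\le1$ and $\|\sum T_i^TT_i\|\le1$. Then $\Pr(\|\sum g_iT_i\|>t)\le(m_1+m_2)e^{-t^2/2}$ [25].
- **(F4)** Marginals and convex restrictions preserve log-concavity. In dimensions one and two, an isotropic log-concave density is at most $Ce^{-|x|/C}$ for a universal $C$. In dimension one it is also at most $1$. A real log-concave variable is at most its mean with probability at least $1/e$ [26], [27].

### B. The cumulant seminorm

In the rest of this section, $z$ is isotropic with Poincaré constant at most $P$.

**Lemma 1.** For $k\ge3$, the first and second unfoldings of $\kappa_k$ have operator norm at most $(k-1)!\,P^{(k-1)/2}$.

*Proof:* See Appendix A. ∎

Fix $D\ge3$ and $\eta\in(0,1)$. Let $\hat\kappa_3,\dots,\hat\kappa_D$ be symmetric tensors with $|\hat\kappa_k-\kappa_k|\le\eta$. Their first two unfoldings have norm at most $B=2\,D!\,P^{D/2}$. Let $\hat\kappa_k[u]$ be the contraction of $\hat\kappa_k$ with $u$, read as an $n\times n^{k-2}$ matrix. Define

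$$\|u\|_*=B^{-1}\max_{3\le k\le D}\|\hat\kappa_k[u]\|. \tag{2}$$

This seminorm is computed by singular value decompositions, and $\|u\|_*\le|u|$.

**Lemma 2.** Let $R^2=2\log(4Dn^D)$. Then $\Pr(\|g\|_*>t)\le2Dn^De^{-t^2/2}$. Moreover, for every unit vector $v$,

$$\Pr\Big(\Big\|\frac{\eta}{R}\,g-v\Big\|_*\le\eta\Big)\ge\frac12\,(4Dn^D)^{-1/\eta^2}. \tag{3}$$

*Proof:* Put $T_i=\hat\kappa_k[e_i]$. The sums $\sum T_iT_i^T$ and $\sum T_i^TT_i$ are Gram matrices of the first and second unfoldings of $\hat\kappa_k$. The tail bound follows from (F3) and a union bound over $k$.

In particular, the symmetric set $\mathcal B=\{\|u\|_*\le R\}$ has Gaussian measure at least $1/2$. For $a=Rv/\eta$, symmetry gives

$$\Pr(g\in\mathcal B+a)=e^{-|a|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal B}(g)\cosh\langle a,g\rangle\big]\ge\tfrac12e^{-|a|^2/2}.$$

This is (3). ∎

**Lemma 3.** Given $P,d,\varepsilon$, there are $D\ge3$ and $\tau>0$ with the following property. Take two random vectors in $\mathbb R^d$, each of whose coordinates $Y$ satisfies $\mathbb Ee^{|Y|/\sqrt P}\le6$. If their joint cumulants of order at most $D$ differ by at most $\tau$, their laws are within $\varepsilon$ in $d_W$.

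*Proof:* Otherwise there are counterexamples with $D\to\infty$ and $\tau\to0$. By the exponential bound, along a subsequence both sequences of laws converge in $d_W$ and in all moments. The two limits have the same moments and a finite exponential moment. They are therefore equal, a contradiction. ∎

### C. Listing all projections

**Theorem 1.** Fix $P$, $d$ and $\varepsilon>0$. There are a constant $C$ and a randomized algorithm with the following property. Let $z\in\mathbb R^n$ be isotropic with Poincaré constant at most $P$. The algorithm reads the cumulant tensors of $z$ of order at most $C$, each to Euclidean accuracy $1/C$. In time $n^C$ it lists $n\times d$ matrices $U$ with $\|U\|\le1$. With probability at least $1-e^{-n}$, **every** $d$-frame $V$ has a listed $U$ such that

$$d_W\big(V^Tz,\ U^Tz+(I-U^TU)^{1/2}g\big)\le\varepsilon, \tag{4}$$

$$|V-U|^2\le d-|U|^2+\varepsilon. \tag{5}$$

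*Proof:* See Appendix B. ∎

Equation (4) says that every projection is close to a listed one plus Gaussian noise. Equation (5) locates the frame itself, up to the total variance of that noise.

**Corollary 1 (projection pursuit).** Fix $P,d,\varepsilon$, and let $z$ be as in Theorem 1. Let $J$ be an index on laws in $\mathbb R^d$ that is 1-Lipschitz for $d_W$ and computable in polynomial time on empirical laws. Using $n^{O(1)}$ samples of $z$ and $n^{O(1)}$ operations, one finds with probability at least $0.9$ a $d$-frame $\hat V$ with

$$J(\hat V^Tz)\ge\sup_VJ(V^Tz)-\varepsilon .$$

By (F1), this applies to every isotropic log-concave law.

*Proof:* See Appendix B. ∎

**Corollary 2 (non-negative projections).** Fix $P$, $h>0$ and $\delta\in(0,1)$. With the input and success probability of Theorem 1, one can list in time $n^{C(P,h,\delta)}$ unit vectors that approximate, within $\delta$, every unit $v$ with $\langle v,z\rangle\ge-h$ almost surely.

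*Proof:* Apply Theorem 1 with $d=1$ and

$$\varepsilon<\min\{\delta^2/16,\ \mathbb E(h+\delta g/4)_-\}.$$

Let $u$ correspond to $v$, and put $\sigma^2=1-|u|^2$. Jensen's inequality and (4) give

$$\mathbb E(h+\sigma g)_-\le\mathbb E(h+\langle u,z\rangle+\sigma g)_-\le\varepsilon .$$

The left side increases with $\sigma$, so $\sigma\le\delta/4$. By (5), $|v-u|\le\delta/2$, and hence $\big|v-u/|u|\big|\le\delta$. ∎

*Remarks:*

- After whitening, a non-negative source is such a projection, with $h$ the ratio of its mean to its standard deviation. Corollary 2 covers log-concave sources however strongly they are correlated.
- The exponent cannot be bounded independently of $h$ and $\delta$. For centered independent unit exponentials, the $\binom nk$ vectors $k^{-1/2}\sum_{i\in I}e_i$ with $|I|=k$ all qualify with $h=\sqrt k$. Their mutual distances are at least $\sqrt{2/k}$.

## III. CONDITIONS ON THE SOURCES FOR UNIQUE SEPARATION

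The list of Corollary 2 contains mixtures as well as sources. We now give conditions under which a one-dimensional test tells them apart, with constants independent of $n$.

### A. Regular sources

*Definition 3: Regular sources.* Let $\beta\ge1$. The vector $s$, scaled so that $\mathbb Es_i=1$ for all $i$, is *$\beta$-regular* if it has a density $e^{-\Phi}$ on $(0,\infty)^n$, with $\Phi$ of class $C^2$, and

$$0\preceq\nabla^2\Phi\preceq\beta I,\qquad\operatorname{Cov}(s)\preceq\beta I. \tag{6}$$

*Remarks:*

- The function $\Phi$ is unknown. It may couple all the sources, with interactions of either sign and of any order.
- Independent exponentials are 1-regular.
- Suppose that the eigenvalues of $\nabla^2\Phi$ and the source means lie in a fixed compact subinterval of $(0,\infty)$. The Brascamp–Lieb variance inequality then gives (6) after scaling, with $\beta$ independent of $n$. This includes well-conditioned correlated Gaussians truncated to the orthant, when their means lie in such an interval.

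From now on, $c$ and $C$ are positive constants that depend only on $\beta$, unless indicated otherwise.

**Lemma 4.** Let $s$ be $\beta$-regular.

(a) The density of $s_i$ lies between $c$ and $C$ on $(0,2]$.

(b) The laws of $(s_j)_{j\ne i}$ given $s_i=t$ and given $s_i=t'$ are within $\sqrt\beta\,|t-t'|$ in total variation.

(c) Let $0<r\le1$ and $\chi(t)=1-e^{-t/r}$. Let $Y=\langle a,s-\mathbf 1\rangle$ with $a\neq0$. For every Lipschitz $F$,

$$\Big|\mathbb E\Big[F'(Y)\sum_ia_i^2\chi(s_i)\Big]\Big|\le C|a|\,r^{-1/2}\big(\mathbb EF(Y)^2\big)^{1/2}. \tag{7}$$

(d) $\operatorname{Cov}(s)\succeq cI$.

*Proof:* See Appendix C. ∎

### B. Only the sources have a sharp edge

*Definition 4: Edge.* A real variable $Y$ has a *$(\theta,w)$-edge* if, for some $t$,

$$\Pr(Y\le t)\le w,\qquad\Pr(t<Y\le t+w)\ge\theta w .$$

**Proposition 1.** Given $\beta,\theta,\delta$, there is $w_0>0$ such that the following holds for all $n$ and all $0<w\le w_0$. If $s$ is $\beta$-regular and $Y=\langle a,s-\mathbf 1\rangle$ has unit variance and a $(\theta,w)$-edge, then $\big|a/|a|-e_i\big|\le\delta$ for some $i$.

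*Proof:* Put $r=w^{3/5}$ and $\gamma=w^{1/10}$. Let $\pi_i=a_i^2/|a|^2$ and $\Gamma=\sum_i\pi_i\chi(s_i)$, and let $I$ be the event $\{t<Y\le t+w\}$.

The density of $Y$ is at most $1$, so $\Pr(Y\le t+w)\le2w$. Apply (7) to

$$F(u)=\min\{w,\max(t+w-u,0)\},$$

for which $\mathbb EF(Y)^2\le2w^3$. Since $|a|^2\ge1/\beta$ by (6), we obtain $\mathbb E[\Gamma\mathbf 1_I]\le Cw^{6/5}$. By Markov's inequality, for small $w$ the event $E=I\cap\{\Gamma\le\gamma\}$ satisfies

$$\Pr(E)\ge\theta w-Cw^{11/10}\ge\theta w/2. \tag{8}$$

*One coefficient dominates.* Let $Z=\{j:s_j<r\}$. Outside $Z$ we have $\chi(s_j)>1/2$. Hence $\sum_{j\in Z}\pi_j\ge1-2\gamma$ on $E$.

Suppose that $\max_j\pi_j\le1-4\gamma$. Then on $E$,

$$\sum_{j\ne k}\pi_j\pi_k\mathbf 1\{s_j<r,\ s_k<r\}\ge(1-2\gamma)\,2\gamma\ge\gamma .$$

By Lemma 4(d) and (F4), every pair $(s_j,s_k)$ has density at most $C$. The left side thus has expectation at most $Cr^2$. This gives $\Pr(E)\le Cw^{11/10}$, contradicting (8). So $\pi_i>1-4\gamma$ for some $i$, and $s_i<r$ on $E$.

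*That coefficient is positive.* Since $\Pr(Y\le t+w)\le2w<1/e$, (F4) shows that $Y<0$ on $I$. Write $Y=a_i(s_i-1)+Y'$. The variable $Y'$ is centered and log-concave, with variance at most $4\beta\gamma|a|^2$.

If $a_i<0$, then $a_i(s_i-1)\ge|a|/4$ on $E$, so $Y'\le-|a|/4$ on $E$. By (F4), this has probability at most $C\exp(-cw^{-1/20})$, again contradicting (8). Thus $a_i/|a|>\sqrt{1-4\gamma}$, which proves the claim for small $w_0$. ∎

### C. A convex criterion for each source

Let $z=L(s-\mathbf 1)$ be any isotropic version of $s$. By (6) and Lemma 4(d),

$$\|L\|,\ \|L^{-1}\|\le C. \tag{9}$$

Put $y_i^*=L^{-T}e_i$ and $v_i=y_i^*/|y_i^*|$. Then $s_i=1+\langle y_i^*,z\rangle$, and $\langle v_i,z\rangle$ is the standardized source. The next result shows that a rough estimate of the center of one facet determines that facet by convex optimization.

**Proposition 2.** There are $\alpha,\rho,\varepsilon_0,C_1>0$, depending only on $\beta$, with the following property. Let $S$ be the event that $s_i$ is below its $\rho$-quantile, and let $|p-\mathbb E[z\mid S]|\le\alpha/2$. For $0<\varepsilon\le\varepsilon_0$, put $\mu=C_1/\varepsilon$ and

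$$\Psi(y)=\langle y,p\rangle+\mu\,\mathbb E(1+\langle y,z\rangle)_- . \tag{10}$$

Then $\Psi(y)\ge\Psi(y_i^*)+\alpha\varepsilon/2$ whenever $|y-y_i^*|\ge\varepsilon$.

*Proof:* Write $S=\{s_i\le r\}$. For small $\rho$, Lemma 4(a) gives $c\rho\le r\le C\rho\le1/2$.

*Choice of $\alpha$.* Write a unit vector as $q=v_i\cos\phi+v'\sin\phi$, with $v'$ a unit vector orthogonal to $v_i$. The pair $(\langle v_i,z\rangle,\langle v',z\rangle)$ has density at most $Ce^{-|t'|/C}$ at $(t,t')$. On $S$, the coordinate $t$ lies in an interval of length at most $Cr$ on which $|t|\ge c$.

Fix such a $t$, take $\alpha$ small, and consider the set of $t'$ with $|t\cos\phi+t'\sin\phi|\le\alpha$. If $|\sin\phi|\ge\sqrt\alpha$, this set has length at most $2\sqrt\alpha$. Otherwise it lies in $\{|t'|\ge c/\sqrt\alpha\}$. Integrating and dividing by $\Pr(S)\ge cr$ gives

$$\Pr(|\langle q,z\rangle|\le\alpha\mid S)\le C\sqrt\alpha\le1/10 \tag{11}$$

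for a suitable $\alpha$ that does not depend on $\rho$.

*Choice of $\rho$.* Suppose that $\langle q,p\rangle\le\alpha/2$. Given $S$, the variable $\langle q,z\rangle$ is log-concave with mean at most $\alpha$. By (F4) and (11),

$$\Pr(\langle q,z\rangle<-\alpha\mid S)\ge1/4 .$$

By (9), $\langle q,z\rangle$ is an affine function of $s$ whose $s_i$-coefficient is at most $C$ in absolute value. Changing $s_i$ within $(0,r]$ therefore moves it by at most $Cr$. By Lemma 4(b), this also changes the conditional law of the other sources by at most $\sqrt\beta\,r$. So, for a small enough constant $\rho$,

$$\Pr(\langle q,z\rangle\le-\alpha/2\mid s_i=t)\ge1/8\qquad(0<t\le r). \tag{12}$$

*Growth of $\Psi$.* Since $s_i\ge0$,

$$\Psi(y_i^*+\varepsilon q)-\Psi(y_i^*)=\varepsilon\langle q,p\rangle+\mu\,\mathbb E(s_i+\varepsilon\langle q,z\rangle)_- .$$

If $\langle q,p\rangle>\alpha/2$, the first term suffices. Otherwise, choose $\varepsilon_0$ so that $\alpha\varepsilon_0/4\le r$. By (12), the event $\{s_i\le\alpha\varepsilon/4,\ \langle q,z\rangle\le-\alpha/2\}$ has probability at least $c\varepsilon$. The last expectation is then at least $c\varepsilon^2$. Since $|p|\le\rho^{-1/2}+\alpha$, a large enough $C_1$ makes the difference at least $\alpha\varepsilon/2$.

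This proves the claim on the sphere of radius $\varepsilon$. Convexity extends it to the exterior. ∎

## IV. SEPARATION IN THE PRESENCE OF NOISE

*Definition 5: Separating matrix.* A matrix $W$ is *$\varepsilon$-separating* if the rows of $WA$, scaled to unit norm, are within $\varepsilon$ of $e_1,\dots,e_n$ in some order.

**Theorem 2.** In (1), let $A\in\mathbb R^{n\times n}$ be invertible and let $s$ be $\beta$-regular. Let $b\sim\mathcal N(0,\Sigma)$ be independent of $s$. Assume that $\beta$, $\Sigma$ and a bound $\nu\ge\|A^{-1}\Sigma A^{-T}\|$ are known. For $0<\varepsilon<1/2$, an $\varepsilon$-separating matrix can be computed with probability at least $0.9$, within either of the following bounds on samples and time:

$$\text{(a)}\quad\big(n(1+\nu)\big)^{C(\beta,\varepsilon)},\qquad\qquad\text{(b)}\quad(n/\varepsilon)^{C(\beta)}\exp\big(C(\beta)\,\nu/\varepsilon^2\big).$$

*Remarks:*

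- Bound (a) is polynomial even when $\nu$ is a power of $n$.
- Bound (b) has an exponent of $n$ that does not depend on $\varepsilon$. It is polynomial in $n$ and $1/\varepsilon$ when $\nu\le\varepsilon^2$. At any fixed noise level, it gives error $1/\sqrt{\log n}$ in polynomial time.

The next three subsections give the algorithm and prove the theorem.

### A. Whitening and cumulant estimation

Let $\bar x$ be the sample mean. Let $\hat G$ be the sample covariance minus $\Sigma$, and put $M=\hat G^{-1/2}$. Compute the empirical cumulants of $Mx$ of orders $3$ to $D$, where $D$ is a constant large enough for the later steps.

For the analysis, pass to $A^{-1}x=s+A^{-1}b$. Its cumulants of order at least three are those of $s$. Its moments of order at most $2D$ are bounded by $C(\beta,D)(1+\nu)^D$. By Chebyshev's inequality, $(n(1+\nu)/\zeta)^{C(\beta,D)}$ samples estimate the mean, covariance and cumulants of $s$ to any prescribed fixed power of $\zeta/n$, with probability at least $0.99$.

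Empirical cumulants are equivariant under linear maps, and $\operatorname{Cov}(s)\succeq cI$. Thus the polar decomposition

$$MA\operatorname{Cov}(s)^{1/2}=(I+\Delta)O,\qquad O^TO=I,$$

has $\Delta$ as small as any prescribed fixed power of $\zeta/n$. Define $L=O\operatorname{Cov}(s)^{-1/2}$ and $z=L(s-\mathbf 1)$. Then $z$ is exactly isotropic and log-concave. For a fresh observation,

$$M(x-\bar x)=(I+\Delta)z+m+Mb,\qquad\|\Delta\|,\ |m|\le\zeta,\qquad\|M\Sigma M^T\|\le C\nu. \tag{13}$$

The computed cumulants are within $\zeta$ of those of $z$.

### B. Finding and selecting the sources

*1) Distribution functions from moments.* Polynomials are dense in $L^2(e^{-|u|/C}du)$, because this measure has an exponential moment. By (F4), for each threshold $t$ and tolerance $\lambda$ there is one polynomial $k_t$ such that

$$\mathbb E\big(k_t(Y)-\mathbf 1\{Y\le t\}\big)^2\le\lambda^2 \tag{14}$$

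for all standardized log-concave $Y$. Use thresholds with spacing $\lambda$ in $[-\lambda^{-1/2},\lambda^{-1/2}]$. Finitely many moments then give the distribution function of any unit projection $\langle u,z\rangle$, uniformly to within $O(\lambda)$. These moments, and the vectors $\mathbb E[z\,k_t(\langle u,z\rangle)]$, are computed from the cumulants with error $n^{O(1)}\zeta$.

*2) The test.* Fix a small target accuracy $\delta$. By Lemma 4, there is $\theta=\theta(\beta)\le1$ such that each standardized source has density at least $4\theta$ on an interval of length $\theta$ at its left endpoint. Using Proposition 1 and (9), choose $w\le\theta$ so that a $(\theta,w)$-edge of $\langle u,z\rangle$ forces $|u-v_i|\le\delta$ for some $i$.

We have $\langle v_i,z\rangle\ge-C$. By (F1), Corollary 2 applies, and we run it with accuracy $\delta'=(\theta w/8)^2$. For every listed $u$, compute a step function $\hat F_u$ within $\theta w/4$ of the distribution function of $\langle u,z\rangle$. Accept $u$ if, for some $t$,

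$$\hat F_u(t)\le w/2,\qquad\hat F_u(t+w)-\hat F_u(t)\ge2\theta w. \tag{15}$$

*3) Correctness.* An accepted projection has a $(\theta,w)$-edge, so its direction is within $\delta$ of some $v_i$.

Conversely, each $v_i$ has a listed $u$ within $\delta'$. Since densities are at most $1$, the two distribution functions differ by at most $2\sqrt{\delta'}=\theta w/4$. Hence (15) holds at the left endpoint of the source.

By (9), the $v_i$ are at mutual distance at least $c$. For $\delta<c/4$, a maximal set of accepted vectors with mutual distances greater than $2\delta$ therefore contains exactly one $\hat v_i$ per source, with $|\hat v_i-v_i|\le\delta$.

Finally, $MA=(I+\Delta)L$. Taking $\delta=c\varepsilon$ and $\zeta=n^{-C(\beta,\varepsilon)}$, the rows $\hat v_i^TM$ form an $\varepsilon$-separating matrix. This proves (a).

### C. Refinement and noise removal

For (b), we run Section IV-B with a constant $\delta=\delta(\beta)$ and with $\zeta=(\varepsilon/n)^C$. We then minimize (10) for each source. We may assume $\varepsilon\le\varepsilon_0$.

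*1) Locating the facet.* Choose the grid threshold $t$ for which $\hat F_{\hat v_i}(t)$ is closest to $\rho$. Compute

$$p=\rho^{-1}\,\mathbb E[z\,k_t(\langle\hat v_i,z\rangle)].$$

The events $\{\langle\hat v_i,z\rangle\le t\}$ and $\{\langle v_i,z\rangle\le t\}$ differ with probability $O(\sqrt\delta)$. The second event and $S$ are nested, and their probabilities differ by $O(\sqrt\delta+\lambda)$. By (14), $k_t(\langle\hat v_i,z\rangle)$ is thus arbitrarily close to $\mathbf 1_S$ in $L^2$ when $\delta$ and $\lambda$ are small constants. Isotropy gives $|\mathbb E[zf]|\le(\mathbb Ef^2)^{1/2}$. So $p$ meets the hypothesis of Proposition 2.

*2) Smoothing the criterion.* Let $\xi$ be an independent variable with density proportional to $(\sin(t/4)/t)^4$. It is symmetric and has finite variance. Its characteristic function $\varphi$ vanishes outside $[-1,1]$. Set

$$\Psi_\omega(y)=\langle y,p\rangle+\mu\,\mathbb E(1+\langle y,z\rangle+\omega\xi)_- .$$

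This function is convex. Its gradient has norm at most $C\mu$, and its Hessian is at most $(C\mu/\omega)I$.

We minimize over the convex set $\mathcal D=\{y:|y|\le C,\ \langle y,\hat v_i\rangle\ge c\}$, with constants chosen so that $y_i^*\in\mathcal D$. For $y\in\mathcal D$, the density of $\langle y,z\rangle$ is at most $C$. So $u\mapsto\mathbb E(1+\langle y,z\rangle+u)_-$ has second derivative at most $C$, and

$$0\le\Psi_\omega-\Psi\le C\mu\omega^2\le\alpha\varepsilon/8\qquad\text{on }\mathcal D$$

for $\omega=c\varepsilon$. By Proposition 2, any minimizer of $\Psi_\omega$ on $\mathcal D$ to accuracy $\alpha\varepsilon/8$ is within $\varepsilon$ of $y_i^*$.

Projected gradient descent finds such a point in $\operatorname{poly}(1/\varepsilon)$ steps from gradients accurate to $c\varepsilon$. By the Hessian bound, finite differences provide these gradients from values of $\Psi_\omega$ accurate to $(\varepsilon/n)^C$.

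*3) Evaluating the criterion from noisy samples.* Since $u_-=(|u|-u)/2$, it suffices to estimate $\mathbb E|1+\langle y,z\rangle+\omega\xi|$. For a fresh observation, put $X=1+\langle y,M(x-\bar x)\rangle$. By (13), $X=X_0+\sigma g$, where

$$\sigma^2=y^TM\Sigma M^Ty\le C\nu,\qquad\mathbb E|X_0-1-\langle y,z\rangle|\le C\zeta .$$

Define

$$T(X)=\frac2\pi\int_0^\infty\frac{1-\cos(tX)\,e^{\sigma^2t^2/2}\,\varphi(\omega t)}{t^2}\,dt. \tag{16}$$

The numerator is bounded in absolute value by $(1-\cos tX)+|1-e^{\sigma^2t^2/2}\varphi(\omega t)|$. We use the support of $\varphi$, the bound $|1-\varphi(u)|\le Cu^2$, and the identity

$$|u|=\frac2\pi\int_0^\infty\frac{1-\cos tu}{t^2}\,dt .$$

They give $|T(X)|\le|X|+Ce^{\sigma^2/(2\omega^2)}$. The same identity and Fubini's theorem give $\mathbb ET(X)=\mathbb E|X_0+\omega\xi|$.

The variance of $T(X)$ is at most $Ce^{C\nu/\varepsilon^2}$. Averages of $(n/\varepsilon)^Ce^{C\nu/\varepsilon^2}$ fresh samples therefore answer all queries accurately, with probability at least $0.99$. The part of (16) beyond $1/\omega$ is explicit, and quadrature of the rest fits in the same time bound.

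Let $y$ be the resulting minimizer. Since $L^Ty_i^*=e_i$, we have $|y^TMA-e_i^T|\le C\varepsilon$. Rescaling $\varepsilon$ proves (b). In both parts, merging a constant number of independent lists keeps the total failure probability below $0.1$. ∎

## V. CONCLUSION

For isotropic log-concave data, all projections of fixed dimension can be explored to fixed accuracy in polynomial time. Each is a listed projection plus a Gaussian term, and non-negativity forces that term to be small. For regular sources and Gaussian noise of known covariance, this gives guaranteed separation without independence, pure samples or full additivity.

The exponents come from a compactness argument and from polynomial approximation, and we report no simulations. The results do not establish convergence of the cone-shrinking algorithm of [1]. Condition (6) excludes a common factor whose covariance eigenvalue grows with $n$. For such log-concave sources, Corollary 2 still supplies a list, but we have not shown how to select from it. Practical exponents, unknown noise covariance and multiplicative noise remain to be studied.

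## APPENDIX A: PROOF OF LEMMA 1

By (F2), $\Lambda$ is analytic near $0$. Define the tensor-valued Appell polynomials

$$\Theta_k(x)=\nabla_t^k\,e^{\langle t,x\rangle-\Lambda(t)}\Big|_{t=0}.$$

Then $\Theta_0=1$, and $\mathbb E\Theta_k(z)=0$ for $k\ge1$. For a symmetric tensor $T$ with slices $T_i$,

$$\partial_i\langle T,\Theta_k\rangle=k\langle T_i,\Theta_{k-1}\rangle .$$

The Poincaré inequality and induction give $\mathbb E\langle T,\Theta_k(z)\rangle^2\le(k!)^2P^k|T|^2$. By Cauchy–Schwarz, for $k\ge1$,

$$|\mathbb E[f(z)\Theta_k(z)]|\le k!\,P^{k/2}\,(\operatorname{Var}f(z))^{1/2}. \tag{17}$$

For polynomial $f$, the tensor on the left is the $k$-th derivative at $0$ of $t\mapsto\mathbb E[f(z)e^{\langle t,z\rangle-\Lambda(t)}]$.

*First unfolding.* For $f(z)=\langle u,z\rangle$, this function of $t$ is $\langle u,\nabla\Lambda(t)\rangle$. So the first unfolding $K_k$ of $\kappa_{k+1}$ satisfies $\|K_k\|\le k!\,P^{k/2}$.

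*Second unfolding.* For $f(z)=z^TNz$, the Poincaré inequality gives $\operatorname{Var}f\le4P|N|^2$. The function of $t$ is now

$$\langle N,\nabla^2\Lambda(t)\rangle+\nabla\Lambda(t)^TN\,\nabla\Lambda(t).$$

Since $\nabla\Lambda(0)=0$, the $k$-th derivative at $0$ of the second term is the symmetrization of

$$\sum_{j=1}^{k-1}\binom kjK_j^TNK_{k-j}.$$

Its norm is at most $(k-1)\,k!\,P^{k/2}|N|$. Subtracting it and using (17),

$$|\kappa_{k+2}(N,\cdot)|\le(2\sqrt P+k-1)\,k!\,P^{k/2}|N|\le(k+1)!\,P^{(k+1)/2}|N| .$$

This is the stated bound. ∎

## APPENDIX B: PROOFS OF THEOREM 1 AND COROLLARY 1

*The algorithm.* Take $D$ and $\tau$ from Lemma 3. Choose $\eta\in(0,1)$ with $8DB\eta\le\tau$ and $4\sqrt d\,\eta\le\varepsilon$. One trial consists of two steps.

1. Draw independent vectors $y_j=(\eta/R)g_j$ for $1\le j\le d$.
2. Minimize $|U|^2$ to accuracy $\eta^2$ over the convex set
$$\mathcal K=\{U=[u_1\cdots u_d]:\ \|U\|\le1,\ \ \|u_j-y_j\|_*\le3\eta\ \text{ for all }j\},$$
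and list the result. Discard the trial if no feasible point is found.

*Every frame is captured.* For a fixed frame $V$ with columns $v_j$, Lemma 2 shows that $\max_j\|y_j-v_j\|_*\le\eta$ with probability at least

$$p_0=2^{-d}(4Dn^D)^{-d/\eta^2}.$$

The frames have a Euclidean $\eta$-net of size at most $(3\sqrt d/\eta)^{nd}$. Run

$$\big\lceil p_0^{-1}\big(n+nd\log(3\sqrt d/\eta)\big)\big\rceil$$

trials. With probability at least $1-e^{-n}$, every frame $V$ then has a trial with $\max_j\|y_j-v_j\|_*\le2\eta$.

For such a trial, $\mathcal K$ contains $V$. It also contains the Euclidean ball of radius $\eta/2$ around $(1-\eta/2)V$. Singular vectors provide a separation oracle, so the ellipsoid method [28] completes step 2 in polynomial time. All trials are stopped at this time bound.

*Proof of (4).* Let $U$ be the output of that trial. Then $\|v_j-u_j\|_*\le5\eta$ for all $j$. For vectors $a_2,\dots,a_k$ in the unit ball, (2) gives

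$$|\hat\kappa_k(u,a_2,\dots,a_k)|\le B\|u\|_* .$$

Replace the arguments one at a time. The joint cumulants of $V^Tz$ and $U^Tz$ of orders $3$ to $D$ then differ by at most $5DB\eta+2\eta\le\tau$.

Adding $(I-U^TU)^{1/2}g$ leaves these cumulants unchanged. It makes the covariances equal, and both means are zero. Every coordinate of either vector is a centered 1-Lipschitz function of $(z,g)$. Now (F2) and Lemma 3 give (4).

*Proof of (5).* Let $U_0$ be the exact minimizer. By convexity,

$$|Z|^2\ge|U_0|^2+|Z-U_0|^2\qquad\text{for all }Z\in\mathcal K .$$

Taking $Z=U$ gives $|U-U_0|\le\eta$. Taking $Z=V$ gives $|V-U_0|^2\le d-|U_0|^2$. Hence

$$|V-U|^2\le d-|U|^2+2\sqrt d\,\eta+2\eta^2\le d-|U|^2+\varepsilon .$$

This proves Theorem 1. ∎

*Proof of Corollary 1.* By (F2) and Chebyshev's inequality, polynomially many samples provide the required cumulants.

For each listed $U$, fix a $d$-dimensional subspace containing its columns, and let $\Pi$ project onto the orthogonal complement. Draw a uniform $d$-frame $Q$ in that complement. Each column $q_j$ has the law of $\Pi g/|\Pi g|$, and

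$$\|\Pi g\|_*\le\|g\|_*+|g-\Pi g| .$$

By Lemma 2, the right side is $O(\sqrt{\log n})$ with probability tending to one, while $|\Pi g|\ge\sqrt n/2$. So for $n$ above a constant, $\max_j\|q_j\|_*\le\eta/\sqrt d$ with probability at least $1/2$. This condition can be checked, and polynomially many draws achieve it for all listed $U$ with high probability.

The matrix

$$\tilde V=U+Q(I-U^TU)^{1/2}$$

is a $d$-frame. If $U$ corresponds to $V$, then $\|\tilde v_j-v_j\|_*\le6\eta$. Since $6DB\eta+2\eta\le\tau$, the preceding comparison gives $d_W(\tilde V^Tz,V^Tz)\le\varepsilon$. For $n$ below the constant, use a net of frames of constant size instead.

Finally, evaluate $J$ on the empirical law of each $\tilde V^Tz$, using $K$ fresh samples. Under (F2), the expected $d_W$-error is $O(K^{-1/(d+2)})$ [29]. A polynomial $K$ makes all these errors at most $\varepsilon$ with high probability. The frame with the best empirical index is then within $3\varepsilon$ of the supremum. Rescale $\varepsilon$, and merge a constant number of independent lists to reach success probability $0.9$. ∎

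## APPENDIX C: PROOF OF LEMMA 4

*(a)* Write the density of $s_i$ as $f=e^{-\psi}$. By (F4), $\psi$ is convex. The function $f(t)e^{\beta t^2/2}$ is an integral of log-convex functions of $t$, so it is log-convex. Hence $\psi'$ is non-decreasing and $\beta$-Lipschitz.

If $\psi'(0+)>1$, comparison with an exponential law gives $\mathbb Es_i<1$. If $\psi'(0+)<-4\beta$, then $f$ increases on $(0,4)$, so $\Pr(s_i>2)>1/2$ and $\mathbb Es_i>1$. Both are impossible, so $|\psi'|\le4\beta$ on $(0,2]$. Since $1/2\le\int_0^2f\le1$, the claim follows.

*(b)* Let $\bar t=(t+t')/2$, and let $u$ denote the other coordinates. By (6) and the log-concavity of $f$,

$$\int e^{-\frac12\Phi(t,u)-\frac12\Phi(t',u)}\,du\ \ge\ e^{-\beta(t-t')^2/8}f(\bar t)\ \ge\ e^{-\beta(t-t')^2/8}\sqrt{f(t)f(t')} .$$

The two conditional laws thus have Hellinger affinity $H\ge e^{-\beta(t-t')^2/8}$. Their total variation distance is at most $\sqrt{1-H^2}\le\sqrt\beta\,|t-t'|$.

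*(c)* Let $h$ be the vector field with components $h_i(s)=a_i\chi(s_i)$, and put

$$\Xi=\langle h,\nabla\Phi\rangle-\operatorname{div}h .$$

The gradient $\nabla\Phi$ is Lipschitz, and $e^{-\Phi}$ decays exponentially. Also $h_i$ vanishes on the facet $s_i=0$. Integration by parts therefore has no boundary terms, and

$$\mathbb E\langle h,\nabla G\rangle=\mathbb E[G\,\Xi] \tag{18}$$

for locally Lipschitz $G$ whose gradient has polynomial growth. In the same way,

$$\mathbb E[h_ih_i'\,\partial_i\Phi]=\mathbb E[(h_i')^2+h_ih_i''].$$

Taking $G=\Xi$ in (18) and using this identity gives

$$\mathbb E\Xi^2=\mathbb E[h^T\nabla^2\Phi\,h]+\sum_ia_i^2\,\mathbb E\chi'(s_i)^2 .$$

By (a), $\mathbb E\chi'(s_i)^2\le C/r+r^{-2}e^{-4/r}\le C'/r$. So $\mathbb E\Xi^2\le C|a|^2/r$. Taking $G=F(Y)$ in (18) and applying Cauchy–Schwarz gives (7).

*(d)* Use (7) with $r=1$ and $F(u)=u$. By (a), $\mathbb E\chi(s_i)\ge c$. Thus $c|a|^2\le C|a|(\operatorname{Var}Y)^{1/2}$ for every $a$. ∎
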